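# Strict monogamy of the unextendible entanglement of qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monogamy limits how entanglement is shared, yet one qubit can still be entangled with many others. In this paper, we ask how the unextendible entanglement of Wang, Wang, and Wilde can be shared. First, we prove that in every three-qubit state, pure or mixed, at least one of the marginals $\rho_{AB}$ and $\rho_{AC}$ is two-extendible on its second system. A qubit in Alice's role therefore has nonzero unextendible entanglement with at most one other qubit. This follows from a new inequality for overlapping marginals, which every unextendible two-qubit state saturates with a suitable extension. Second, we determine the directed graphs formed by the one-way distillable pairs of a multi-qubit state, for entanglement and for secret key. They are exactly the graphs with at most one arc leaving each vertex and no directed cycle longer than two. We further show that strict monogamy fails if any of the three systems is a qutrit, and that in large dimension the Rényi unextendible entanglements violate the usual additive monogamy inequality.

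## I. Introduction

A system that is strongly entangled with one partner can be only weakly entangled with any other. This principle is usually expressed by an additive inequality, in which the pairwise entanglements of a system sum to at most its total entanglement [1–3]. Such inequalities do not limit the number of partners. In fact, every graph occurs as the pattern of entangled pairs in some multi-qubit state [4, 5].

Wang, Wang, and Wilde [6] used monogamy to define a family of entanglement measures. Their unextendible entanglement is half the smallest divergence between $\rho_{AB}$ and a state that Alice can simultaneously share with a third party. It has since been applied to key distillation and to channels [7]. To our knowledge, it has not been asked whether these measures are themselves monogamous. *With how many partners can one system have unextendible entanglement?*

For qubits the answer is one. Our results are as follows.

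1. We first prove an inequality between the marginals $\rho_{AB}$ and $\rho_{AC}$ of an arbitrary three-qubit state, which forces one of them to be two-extendible. It is tight for every unextendible $\rho_{AB}$ (Section III).
2. Second, we classify the patterns of one-way distillable entanglement and secret key among any number of qubits. We also show that a channel from one qubit to several qubits has positive quantum or private capacity to at most one receiver (Section IV).
3. Third, we show that the result fails for qutrits, and that its analogue for three-extendibility is false. In large dimension, even the additive inequality fails, by a factor approaching the number of partners (Section V).

**Remark 1 (Comparison with earlier work).** The closest earlier result is the two-qubit extendibility criterion conjectured by Myhr and Lütkenhaus [8] and proved by Chen, Ji, Kribs, Lütkenhaus, and Zeng [9]. Its necessity part is the special case $\rho_{AB}=\rho_{AC}$ of our inequality.

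For *pure* three-qubit states, it is known that one of the two marginals is two-extendible [8, 10]. This property is not preserved by mixing in any evident way, since different components may favour different partners. For mixed states, the average $(\rho_{AB}+\rho_{AC})/2$ is two-extendible [11], which does not decide the matter for either term. Exact joinability conditions are known for symmetric families, including Bell-diagonal states [12, 13]. Cheng and Hall [14] proved an "at most one partner" statement for violation of the CHSH inequality, which is a stronger requirement than unextendibility.

Our proofs borrow the four-qubit normal form of Verstraete et al. [15] and the determinant invariants of Luque and Thibon [16]. We also use Wootters's idea of choosing a pure-state decomposition that puts a bilinear form in normal form [17]. The extensions that achieve equality are locally filtered versions of the optimal Pauli cloners [18].

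## II. Preliminaries

This section fixes notation and collects the known results that we use.

### A. Notations

All systems are finite dimensional, and subscripts denote marginals. We write $\Phi^d$ for a maximally entangled state of Schmidt rank $d$, $\pi$ for a maximally mixed state, and $\vec\sigma=(\sigma_1,\sigma_2,\sigma_3)$ for the Pauli matrices. The norm $\|\cdot\|$ is the Hilbert–Schmidt norm, and $h_2$ is the binary entropy. The coherent information of $\rho_{AB}$ is $H(B)-H(AB)$.

### B. Unextendible entanglement

Let $B'\cong B$. The free states of $\rho_{AB}$ and its unextendible entanglement are [6]

$$
\mathcal F_\rho=\{\omega_{AB'}:\ \omega_{ABB'}\text{ is a state with }\omega_{AB}=\rho_{AB}\},\qquad
\mathbf E^u(\rho_{AB})=\frac12\inf_{\sigma\in\mathcal F_\rho}\mathbf D(\rho\|\sigma).
$$

Here $\mathbf D$ is a generalized divergence, meaning that it obeys data processing and that $\mathbf D(\rho\|\rho)=0$. The state is *two-extendible* if $\rho\in\mathcal F_\rho$, and *unextendible* otherwise. The extended system is always the second one.

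The quantity $\mathbf E^u$ does not increase under local channels, and it vanishes on two-extendible states. It is *faithful* if it vanishes only there. This is the case for the Petz, sandwiched, and geometric Rényi divergences of every order $\alpha>0$ at which they obey data processing [6].

For a positive semidefinite operator on two qubits, put

$$
g(\rho_{AB}):=\operatorname{Tr}\rho_{AB}^2-\operatorname{Tr}\rho_B^2-4\sqrt{\det\rho_{AB}}.
$$

By [9, Theorem 1], every two-qubit state satisfies

$$
\rho_{AB}\text{ is two-extendible}\iff g(\rho_{AB})\le0. \tag{1}
$$

### C. One-way distillation

Let $E_\to$ and $K_\to$ denote the distillable entanglement and secret key, with asymptotically vanishing error and classical communication from $A$ to $B$. We have $E_\to\le K_\to$, and $K_\to$ vanishes on two-extendible states [19]. The coherent information is a lower bound on $E_\to$ [20].

We say that $\rho_{AB}$ *passes the filter test* if, for some operator $X_A$, the operator $X_A\rho_{AB}X_A^\dagger$ is nonzero and has positive coherent information after normalization. This is an open condition. It implies $E_\to>0$, because Alice can filter each copy and announce her successes. A useful example is

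$$
\Delta_c=\tfrac12\big(|00\rangle\langle00|+|11\rangle\langle11|+c\,|00\rangle\langle11|+\bar c\,|11\rangle\langle00|\big),
$$

whose coherent information $1-h_2\big(\frac{1+|c|}2\big)$ is positive for $c\neq0$.

## III. Monogamy of the unextendible entanglement

Section III A states the main inequality. Section III B derives strict monogamy from it, and Section III C shows that it is tight.

### A. An inequality for overlapping marginals

Criterion (1) uses only the sign of $g$. Its value obeys the following trade-off (proof in Appendix A).

**Theorem 1 (Monogamy inequality).** *Every three-qubit state $\rho_{ABC}$ satisfies $g(\rho_{AB})+g(\rho_{AC})\le0$. That is,*

$$
\operatorname{Tr}\rho_{AB}^2+\operatorname{Tr}\rho_{AC}^2\le\operatorname{Tr}\rho_B^2+\operatorname{Tr}\rho_C^2+4\sqrt{\det\rho_{AB}}+4\sqrt{\det\rho_{AC}}. \tag{2}
$$

### B. Strict monogamy

**Corollary 2 (Strict monogamy).** *Let $\rho_{AB_1\cdots B_n}$ be a state of $n+1$ qubits. At most one of the marginals $\rho_{AB_i}$ is unextendible. Consequently, for every generalized divergence,*

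$$
\sum_{i=1}^n\mathbf E^u(\rho_{AB_i})=\max_i\mathbf E^u(\rho_{AB_i})\le\mathbf E^u(\rho_{A:B_1\cdots B_n}).
$$

**Proof.** By (1), two unextendible marginals would both have $g>0$, contradicting Theorem 1. So at most one term of the sum is nonzero. The final inequality is monotonicity under discarding systems. ∎

In terms of free states, every two-qubit state obeys a dichotomy: either it is two-extendible, or every member of $\mathcal F_\rho$ is.

### C. Tightness

Every pure state saturates (2). The next theorem shows that equality is also possible for any prescribed unextendible marginal, whatever its rank (proof in Appendix B).

**Theorem 3 (Tightness).** *If $\rho_{AB}$ is an unextendible two-qubit state, then*

$$
\max_{\sigma\in\mathcal F_\rho}g(\sigma)=-g(\rho_{AB}).
$$

## IV. Applications for one-way distillation and communication

### A. Patterns of one-way distillable pairs

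**Definition 1.** For a state $\rho$ of $n$ qubits, define three directed graphs on $\{1,\dots,n\}$. For $i\ne j$, regard qubit $i$ as Alice's and qubit $j$ as Bob's. The arc $i\to j$ belongs to

- $G_E(\rho)$ if $E_\to(\rho_{ij})>0$;
- $G_K(\rho)$ if $K_\to(\rho_{ij})>0$;
- $G_u(\rho)$ if $\rho_{ij}$ is unextendible.

The remaining qubits do not assist in the distillation. By Section II C, $G_E\subseteq G_K\subseteq G_u$. Corollary 2 limits the out-degrees of these graphs, and Theorem 1 also constrains their paths. Write $p_i=\operatorname{Tr}\rho_i^2$.

**Lemma 4.** *If $k\to i$ and $i\to j$ are arcs of $G_u(\rho)$ and $k\neq j$, then $p_i<p_k$.*

**Proof.** The quantity $w_{ij}=\operatorname{Tr}\rho_{ij}^2-4\sqrt{\det\rho_{ij}}$ is symmetric in $i$ and $j$. By (1), the two arcs give $w_{ik}>p_i$ and $w_{ij}>p_j$. Theorem 1, with qubit $i$ as $A$, gives $w_{ik}+w_{ij}\le p_k+p_j$. ∎

These two constraints determine exactly which graphs occur.

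**Theorem 5 (Classification).** *Let $G$ be a directed graph without loops on $n$ vertices. The following are equivalent.*

1. *At most one arc leaves each vertex, and $G$ has no directed cycle of length three or more.*
2. *$G$ equals one of $G_E(\rho)$, $G_K(\rho)$, $G_u(\rho)$ for some $n$-qubit state $\rho$.*
3. *$G=G_E(\rho)=G_K(\rho)=G_u(\rho)$ for some $n$-qubit state $\rho$.*

**Proof.** Clearly (3) implies (2). The graph $G_u(\rho)$ has out-degrees at most one by Corollary 2. By Lemma 4, the purity would decrease strictly at every step of a directed cycle of length at least three, which is impossible. Both properties pass to subgraphs, so (2) implies (1). Appendix C shows that (1) implies (3). ∎

When all out-degrees are at most one, every cycle of the underlying simple graph is a directed cycle. The one-way distillable pairs therefore form a forest, and there are at most $n-1$ of them. With two-way communication every undirected graph is possible [4, 5], because every entangled two-qubit state is distillable [21].

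**Corollary 6 (Translation-invariant states).** *In a translation-invariant state of qubits on $\mathbb Z^m$, every two-site marginal is two-extendible on either side. It has no one-way distillable entanglement or key in either direction.*

**Proof.** An arc $x\to x+s$ would come with the arc $x-s\to x$. Lemma 4 would then give $p_x<p_{x-s}$, but all the purities are equal. ∎

### B. Qubit broadcast channels

**Corollary 7.** *For any channel from one qubit to $n$ qubits, all but at most one of the $n$ marginal channels are antidegradable, and so have zero quantum and private capacity.*

**Proof.** A channel is antidegradable exactly when its Choi state is two-extendible [8]. Apply Corollary 2 to the Choi state of the broadcast channel. ∎

The sender thus cannot choose a different receiver by changing the code, at any block length. For an isometry into two qubits, this is the dichotomy of Wolf and Pérez-García [10]. Corollary 7 allows an arbitrary environment.

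## V. Limits of monogamy

### A. Qutrits

**Proposition 8.** *(a) For every $n$, there is a state of two qubits $A,B$ and $n$ qutrits $C_1,\dots,C_n$ with $E_\to(\rho_{AB})>0$ and $E_\to(\rho_{AC_i})>0$ for all $i$.*

*(b) For every $d\ge2$, there is a state of a $d$-dimensional system $A$ and $\binom d2$ qubits $B_f$ with $E_\to(\rho_{AB_f})>0$ for all $f$.*

*Hence, among dimensions $d_A,d_B,d_C\ge2$, only $(2,2,2)$ forces one of $\rho_{AB}$ and $\rho_{AC}$ to be two-extendible.*

**Proof.** (a) For $0<q<1$, consider the isometry from a qubit to a qubit and a qutrit

$$
V_q=\sqrt{1-q}\;\mathbb 1\otimes|0\rangle+\sqrt q\,|1\rangle\langle0|\otimes|1\rangle+\sqrt q\,|0\rangle\langle1|\otimes|2\rangle .
$$

On the input $\operatorname{diag}(1-t,t)$, the channel to the qutrit has coherent information

$$
h_2(q)+q\,h_2(t)-h_2\big(q+t(1-2q)\big)=q\,t\log(1/t)+O(t).
$$

This is positive for small $t>0$, by the mechanism used by Leung and Watrous [22].

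Start from the identity channel to $B$. Given the current broadcast channel, apply $V_q$ before it and hand the qutrit to a new receiver. For small enough $q$, continuity keeps the earlier coherent informations positive. Repeat this $n$ times and take the Choi state. A filter on $A$ produces a purification of any desired input, so every marginal in the statement passes the filter test.

(b) Index the qubits by the two-element subsets of $\{1,\dots,d\}$. For $e=\{a<b\}$, let

$$
|\varphi_e\rangle=\frac{|a\rangle_A|0\rangle_{B_e}+|b\rangle_A|1\rangle_{B_e}}{\sqrt2}\otimes\bigotimes_{f\neq e}|y_{ef}\rangle_{B_f},
$$

where $y_{ef}=1$ if $\max f\in e$, and $y_{ef}=0$ otherwise. Let $\rho$ be the uniform mixture of these states.

Fix $f=\{a<b\}$ and project $A$ onto the span of $|a\rangle$ and $|b\rangle$. On $AB_f$, the term $e=f$ gives an ebit. The $d-2$ terms with $e\cap f=\{a\}$ give $|a,0\rangle$, and the $d-2$ terms with $e\cap f=\{b\}$ give $|b,1\rangle$. The normalized result is $\Delta_{1/(d-1)}$. ∎

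### B. Large dimension

Monotonicity alone gives $\sum_{i=1}^n\mathbf E^u(\rho_{AB_i})\le n\,\mathbf E^u(\rho_{A:B_1\cdots B_n})$. Without a bound on the dimensions, the factor $n$ cannot be lowered.

**Proposition 9.** *Suppose that $\mathbf E^u$ is faithful and that $\kappa=\mathbf D\big((\tfrac34,\tfrac14)\,\|\,(\tfrac14,\tfrac34)\big)$ is finite. For all $n\ge2$ and $\varepsilon>0$, there is a state such that, for every $i$,*

$$
0<\mathbf E^u(\rho_{A:B_1\cdots B_n})\le(1+\varepsilon)\,\mathbf E^u(\rho_{AB_i})<\infty .
$$

**Proof.** Let $\eta_d=\frac34\Phi^d+\frac14\pi_A\otimes e$, where $e$ is an erasure flag on Bob's side. Its coherent information is $\frac12\log d$, so $\mathbf E^u(\eta_d)>0$ for $d\ge2$. The extension $\frac34\Phi^d_{AB}\otimes e_{B'}+\frac14\Phi^d_{AB'}\otimes e_B$ and data processing give $\mathbf E^u(\eta_d)\le\kappa/2$.

With $A=A_1\cdots A_n$, take

$$
\rho=\frac34\bigotimes_{i=1}^n\Phi^d_{A_iB_i}+\frac14\,\pi_A\otimes e^{\otimes n}.
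$$

Local channels convert $\rho_{A:B_1\cdots B_n}$ to and from $\eta_{d^n}$, and each $\rho_{AB_i}$ to and from $\eta_d$. In particular, $\mathbf E^u(\eta_d)\le\mathbf E^u(\eta_{d^n})$. Along $d_m=2^{n^m}$, the values $\mathbf E^u(\eta_{d_m})$ are positive, nondecreasing, and bounded. The ratio of consecutive values therefore tends to one. ∎

The hypotheses hold for all the Rényi measures listed in Section II B, including those based on the relative entropy, the max-relative entropy, and the fidelity.

### C. Three-extendibility

A state is three-extendible if it is the common $AB_i$ marginal of a state on $AB_1B_2B_3$. Corollary 2 might suggest that, among any three qubit partners, one has a three-extendible marginal. This is false (proof in Appendix D).

**Proposition 10.** *There is a four-qubit state $\rho_{AB_1B_2B_3}$ in which none of the marginals $\rho_{AB_i}$ is three-extendible.*

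## VI. Concluding remarks

We have shown that a qubit has unextendible entanglement with at most one other qubit, whichever divergence defines the measure. The inequality behind this fact is tight for every unextendible marginal, and it determines all patterns of one-way distillable pairs of qubits.

Two questions remain. The first is the largest number of qubit partners of a $d$-dimensional system. It equals one for $d=2$ and is at least $\binom d2$ in general, and we have no upper bound for $d\ge3$. The second is to complete (2) to a criterion for joinability. It is not sufficient by itself: perfectly correlated classical states in two conjugate bases both have $g=0$, but they cannot be joined.

## Appendix A: Proof of Theorem 1

We write the purity terms of (2) as a sum over pairs of vectors in a decomposition of $\rho_{ABC}$. The determinants control the contribution of any one pair. We then choose the decomposition so that only one pair needs to be controlled.

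Let $F_A,F_B,F_C$ swap two copies of the indicated qubit. Then $\mathbb 1-F_A=|\epsilon\rangle\langle\epsilon|$ with $|\epsilon\rangle=|01\rangle-|10\rangle$, and

$$
\operatorname{Tr}\rho_{AB}^2-\operatorname{Tr}\rho_B^2=-\operatorname{Tr}\big[\rho^{\otimes2}(\mathbb 1-F_A)F_B\big]. \tag{A1}
$$

On a pair of qubits we use the basis

$$
e_0=\tfrac{|00\rangle+|11\rangle}{\sqrt2},\quad e_1=\tfrac{i(|01\rangle+|10\rangle)}{\sqrt2},\quad e_2=\tfrac{|01\rangle-|10\rangle}{\sqrt2},\quad e_3=\tfrac{i(|00\rangle-|11\rangle)}{\sqrt2}.
$$

It is orthonormal both for the inner product and for the bilinear form $\epsilon\otimes\epsilon$, and $\epsilon\otimes\epsilon=\sum_ke_k\otimes e_k$. In this basis, $SL(2,\mathbb C)\times SL(2,\mathbb C)$ acts as the full group $SO(4,\mathbb C)$ [15].

Write a vector of $ABC$ as $v=|0\rangle v^0+|1\rangle v^1$, with $v^0,v^1\in\mathbb C^4$ expressed in this basis. For two vectors $v,w$, define

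$$
m=v^0(w^1)^{\mathsf T}-v^1(w^0)^{\mathsf T},\qquad h=\operatorname{Tr}m,\qquad Z=m+m^{\mathsf T},\qquad T=Z-\tfrac h2\,\mathbb 1 .
$$

The matrix $T$ is symmetric and traceless. Each of $h,Z,T$ is bilinear and alternating in $(v,w)$. For a family of vectors $v_x$, put $h_{xy}=h(v_x,v_y)$ and $T_{xy}=T(v_x,v_y)$.

**Lemma 11.** *If $\rho_{ABC}=\sum_x|v_x\rangle\langle v_x|$, then*

$$
Q:=\operatorname{Tr}\rho_{AB}^2+\operatorname{Tr}\rho_{AC}^2-\operatorname{Tr}\rho_B^2-\operatorname{Tr}\rho_C^2=\sum_{x<y}\big(|h_{xy}|^2-\|T_{xy}\|^2\big).
$$

**Proof.** Contracting $v\otimes w$ with $\langle\epsilon|$ on the two copies of $A$ gives the vector with coefficient matrix $m$. By (A1), $Q$ is the sum of $-\langle m|F_B+F_C|m\rangle$ over all ordered pairs $(v_x,v_y)$. Since

$$
-(F_B+F_C)=(\mathbb 1-F_B)(\mathbb 1-F_C)-(\mathbb 1+F_BF_C),
$$

each term equals $|h|^2-\frac12\|Z\|^2$. Using $\|Z\|^2=|h|^2+\|T\|^2$, this is $\frac12(|h|^2-\|T\|^2)$. It is symmetric in $x,y$ and vanishes for $x=y$. ∎

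The next proof and Appendix B use the following matrices, written in the computational basis:

$$
S=\begin{pmatrix}\alpha&0&0&\gamma\\0&\delta&\beta&0\\0&\beta&\delta&0\\\gamma&0&0&\alpha\end{pmatrix},\qquad
\widehat S=\begin{pmatrix}\alpha&0&0&\delta\\0&\gamma&\beta&0\\0&\beta&\gamma&0\\\delta&0&0&\alpha\end{pmatrix}. \tag{A2}
$$

If a four-qubit vector has coefficient matrix $S$ across $AB{:}CD$, then it has coefficient matrix $\widehat S$ across $AC{:}BD$. Moreover,

$$
\det S=(\alpha^2-\gamma^2)(\delta^2-\beta^2),\qquad\det\widehat S=(\alpha^2-\delta^2)(\gamma^2-\beta^2). \tag{A3}
$$

**Lemma 12.** *For $\theta=|v\rangle\langle v|+|w\rangle\langle w|$,*

$$
|h(v,w)|^2-\|T(v,w)\|^2\le4\sqrt{\det\theta_{AB}}+4\sqrt{\det\theta_{AC}} .
$$

**Proof.** Let $\psi=v\otimes|0\rangle_D+w\otimes|1\rangle_D$. Let $L$ and $M$ be the determinants of its coefficient matrices across $AB{:}CD$ and $AC{:}BD$, so that $|L|^2=\det\theta_{AB}$ and $|M|^2=\det\theta_{AC}$. As $|\operatorname{Tr}T^2|\le\|T\|^2$, it suffices to prove

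$$
h^2-\operatorname{Tr}T^2=4(L+M). \tag{A4}
$$

This is a relation among the quartic invariants studied in [16], and we verify it directly.

Write $\psi=\sum_{k,l}R_{kl}\,e_k^{BC}\otimes e_l^{AD}$. The matrix $Z$ is the contraction of $\psi\otimes\psi$ with $\epsilon\otimes\epsilon$ on the copies of $AD$, so $Z=RR^{\mathsf T}$. The left side of (A4) equals $\frac12(\operatorname{Tr}Z)^2-\operatorname{Tr}Z^2$. Both sides are polynomials invariant under local operations of determinant one. These operations act as $R\mapsto O_1RO_2$, with arbitrary $O_1,O_2\in SO(4,\mathbb C)$.

For a dense set of $R$, the symmetric matrix $RR^{\mathsf T}$ has distinct nonzero eigenvalues. It then equals $O_1\Lambda^2O_1^{\mathsf T}$ with $O_1$ complex orthogonal and $\Lambda$ diagonal. The matrix $O_2=\Lambda^{-1}O_1^{\mathsf T}R$ is also orthogonal, and a choice of signs gives both matrices determinant one. It therefore suffices to check (A4) for diagonal $R$.

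Parametrize $R=\operatorname{diag}(\alpha+\beta,\,-\gamma-\delta,\,\gamma-\delta,\,\beta-\alpha)$. The coefficient matrix across $AB{:}CD$ is then $S$, so $L$ and $M$ are given by (A3). Both sides of (A4) equal

$$
4(\alpha^2+\beta^2)(\gamma^2+\delta^2)-8\alpha^2\beta^2-8\gamma^2\delta^2.\qquad∎
$$

**Lemma 13.** *Any four vectors satisfy*

$$
\operatorname{Tr}\big[T_{12}T_{34}-T_{13}T_{24}+T_{14}T_{23}\big]=-3\,(h_{12}h_{34}-h_{13}h_{24}+h_{14}h_{23}).
$$

**Proof.** Introduce the linear forms $\xi_k(v)=v^0_k$ and $\zeta_k(v)=v^1_k$. As alternating forms,

$$
h=\sum_k\xi_k\wedge\zeta_k,\qquad Z_{kl}=\xi_k\wedge\zeta_l+\xi_l\wedge\zeta_k .
$$

Hence

$$
\sum_{k,l}Z_{kl}\wedge Z_{kl}=2\sum_{k,l}\xi_k\wedge\zeta_l\wedge\xi_l\wedge\zeta_k=-2\,h\wedge h .
$$

Since $T$ is traceless, the left side equals $h\wedge h+\sum_{k,l}T_{kl}\wedge T_{kl}$. So $\sum_{k,l}T_{kl}\wedge T_{kl}=-3\,h\wedge h$. Evaluate this on the four vectors. ∎

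**Proof of Theorem 1.** Write $\rho_{ABC}=\sum_{x=1}^8|v_x\rangle\langle v_x|$, allowing zero vectors. Replacing $v_x$ by $\sum_yU_{xy}v_y$, with $U$ unitary, preserves $\rho$. It sends the antisymmetric matrix $H=(h_{xy})$ to $UHU^{\mathsf T}$.

Every complex antisymmetric matrix of even size is unitarily congruent to a direct sum of blocks $\mu\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ with $\mu\ge0$ [23]. We may thus assume that the only possibly nonzero $h_{xy}$ with $x<y$ are

$$
h_{2k-1,2k}=\mu_k,\qquad\mu_1\ge\mu_2\ge\mu_3\ge\mu_4\ge0 .
$$

Put $t_k=\|T_{2k-1,2k}\|$. For $k\ge2$, let $s_k$ be the sum of $\|T_{xy}\|^2$ over $x\in\{1,2\}$ and $y\in\{2k-1,2k\}$. Lemma 11 gives

$$
Q\le(\mu_1^2-t_1^2)+\sum_{k=2}^4(\mu_k^2-t_k^2-s_k). \tag{A5}
$$

If $t_1\ge2\mu_1$, then $Q\le4\mu_1^2-t_1^2\le0$, and (2) holds.

Suppose instead that $t_1<2\mu_1$. For $k\ge2$, apply Lemma 13 to $v_1,v_2,v_{2k-1},v_{2k}$. The Cauchy–Schwarz inequality gives

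$$
3\mu_1\mu_k\le t_1t_k+\tfrac12s_k .
$$

Either $t_k\ge\mu_k$, or else $s_k\ge6\mu_1\mu_k-4\mu_1\mu_k\ge\mu_k^2$. In both cases the $k$th summand in (A5) is nonpositive. Therefore $Q\le\mu_1^2-t_1^2$.

Finally, apply Lemma 12 to $\theta=|v_1\rangle\langle v_1|+|v_2\rangle\langle v_2|$. Since $0\le\theta\le\rho$, we have $\det\theta_{AB}\le\det\rho_{AB}$ and $\det\theta_{AC}\le\det\rho_{AC}$. This proves (2). ∎

## Appendix B: Proof of Theorem 3

The function $g$ is invariant under local unitaries. For any operator $X$ on $A$, equation (A1) and the identity $(X\otimes X)|\epsilon\rangle=(\det X)|\epsilon\rangle$ give

$$
g(X\rho X^\dagger)=|\det X|^2\,g(\rho). \tag{B1}
$$

We use this freedom to bring $\rho$ into a normal form.

**Lemma 14.** *Let $\rho_{AB}>0$ be a two-qubit state. There are an invertible $X$ on $A$ and a unitary $U$ on $B$ such that*

$$
(X\otimes U)\rho(X\otimes U)^\dagger=S(\mathbb 1\otimes\tau)S,
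$$

*where $S>0$ is a real matrix of the form (A2) with $\alpha\ge\delta$, and $\tau=\mathbb 1+u\cdot\vec\sigma>0$.*

**Proof.** Let $\widetilde Y=(\sigma_2\otimes\sigma_2)Y^{\mathsf T}(\sigma_2\otimes\sigma_2)$. This map reverses products and preserves positivity. It changes the sign of the six one-qubit Pauli operators and fixes the other ten Pauli products.

For $r$ in the closed unit ball of $\mathbb R^3$, put

$$
P_r=\tfrac12(\mathbb 1+r\cdot\vec\sigma)\otimes\mathbb 1,\qquad\rho_r=P_r\rho P_r,\qquad N_r=\tfrac12(\rho_r+\widetilde{\rho_r}).
$$

Then $N_r>0$. This is clear for $|r|<1$. For $|r|=1$, the operators $\rho_r$ and $\widetilde{\rho_r}$ have the complementary support projections $P_r$ and $P_{-r}$.

The operator $W_r=N_r^{-1/2}\rho_rN_r^{-1/2}$ is continuous in $r$ and satisfies $W_r+\widetilde{W_r}=2\cdot\mathbb 1$. Hence

$$
W_r=\mathbb 1+a(r)\cdot\vec\sigma\otimes\mathbb 1+\mathbb 1\otimes u(r)\cdot\vec\sigma .
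$$

On the unit sphere $W_r=2P_r$, so $a(r)=r$ there. By Brouwer's theorem, $a(r)=0$ at some interior point. At that point $P_r$ is invertible, and $\rho_r=N_r^{1/2}(\mathbb 1\otimes\tau)N_r^{1/2}$ with $\tau=\mathbb 1+u(r)\cdot\vec\sigma>0$.

The operator $N_r^{1/2}$ is fixed by $Y\mapsto\widetilde Y$, so it has the form $c\,\mathbb 1+\sum_{j,k}c_{jk}\,\sigma_j\otimes\sigma_k$ with real coefficients. Local unitaries diagonalize $(c_{jk})$, which gives the form (A2). Conjugation by $\sigma_1$ on $A$ exchanges $(\alpha,\gamma)$ with $(\delta,\beta)$, so we can arrange $\alpha\ge\delta$. ∎

**Lemma 15.** *Let $S$ be a real matrix of the form (A2) with $\det S\ge0$, and let $\tau=\mathbb 1+u\cdot\vec\sigma\ge0$. Then*

$$
g\big(S(\mathbb 1\otimes\tau)S\big)=8(\alpha^2-\beta^2)(\gamma^2-\delta^2).
$$

**Proof.** For each $k$, there are real $x_k,y_k$ with

$$
S(\mathbb 1\otimes\sigma_k)S=x_k\,\sigma_k\otimes\mathbb 1+y_k\,\mathbb 1\otimes\sigma_k,\qquad y_k^2-x_k^2=\det S .
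$$

For $k=3$, multiplication gives $y_3+x_3=\alpha^2-\gamma^2$ and $y_3-x_3=\delta^2-\beta^2$. The other cases follow by cyclically permuting the Pauli matrices on both qubits, which preserves the form (A2) and the determinant.

Let $\omega=S(\mathbb 1\otimes\tau)S$. Since $S^2$ lies in the span of $\mathbb 1$ and the $\sigma_k\otimes\sigma_k$,

$$
\operatorname{Tr}\omega^2=\operatorname{Tr}S^4+4\sum_ku_k^2(x_k^2+y_k^2),\qquad
\operatorname{Tr}\omega_B^2=\tfrac12(\operatorname{Tr}S^2)^2+8\sum_ku_k^2y_k^2 .
$$

Also $\sqrt{\det\omega}=(1-|u|^2)\det S$. The terms containing $u$ cancel in $g$, leaving

$$
g(\omega)=\operatorname{Tr}S^4-\tfrac12(\operatorname{Tr}S^2)^2-4\det S .
$$

Substituting the eigenvalues $\alpha\pm\gamma$ and $\delta\pm\beta$ gives the claim. ∎

**Proof of Theorem 3.** Theorem 1 gives $g(\sigma)\le-g(\rho)$ on $\mathcal F_\rho$. To obtain equality, first suppose that $\rho>0$, and take $S$ and $\tau$ from Lemma 14. Let $\psi$ be the four-qubit vector with coefficient matrix $S$ across $AB{:}CD$. Apply $(\tau^{\mathsf T})^{1/2}$ to $D$ and trace out $D$. The resulting operator $\omega_{ABC}\ge0$ has marginals

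$$
\omega_{AB}=S(\mathbb 1\otimes\tau)S,\qquad\omega_{AC}=\widehat S(\mathbb 1\otimes\tau)\widehat S .
$$

We have $\alpha\ge\delta>|\beta|$, the strict inequality holding because $S>0$. By (1) and (B1), $g(\omega_{AB})>0$, so Lemma 15 forces $\gamma^2>\delta^2$. Then (A3) gives $\det\widehat S\ge0$. Lemma 15 thus applies to $\widehat S$, with $\gamma$ and $\delta$ exchanged, and yields $g(\omega_{AC})=-g(\omega_{AB})$.

Undoing $X\otimes U$ produces an extension of $\rho$. By (B1), this multiplies both values of $g$ by the same factor, so equality is preserved.

For singular $\rho$, approximate it by full-rank states, which still have $g>0$. A subsequence of their extensions converges to an extension of $\rho$, and $g$ is continuous. ∎

## Appendix C: Completion of the proof of Theorem 5

Let $G$ satisfy condition (1) of the theorem. Following arcs from any vertex leads to a cycle of length two or to a sink, that is, a vertex with no outgoing arc. So $G$ can be built from its sinks and two-cycles by repeatedly adding a new vertex with one arc to an existing vertex.

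We construct states along this sequence while maintaining three open conditions:

- (a) For every arc $i\to j$, the state $\rho_{ij}$ passes the filter test.
- (b) For every sink $i$, we have $p_i<1$ and $\operatorname{Tr}\rho_{ij}^2<p_j$ for all $j\ne i$.
- (c) No one-qubit marginal is maximally mixed.

Initially, place each sink in the state $\operatorname{diag}(\frac23,\frac13)$ and each two-cycle in the state $\sqrt{2/3}\,|00\rangle+\sqrt{1/3}\,|11\rangle$. The tensor product satisfies (a)–(c).

To add a vertex $k$ with an arc $k\to j$, use (c) to choose a basis of qubit $j$ with $\langle0|\rho_j|1\rangle\neq0$. Apply to qubit $j$ the isometry

$$
|\phi_0\rangle_k\otimes|0\rangle\langle0|_j+|\phi_1\rangle_k\otimes|1\rangle\langle1|_j,\qquad|\phi_b\rangle=\sqrt{1-q}\,|0\rangle+(-1)^b\sqrt q\,|1\rangle .
$$

At $q=0$ the new state is $|0\rangle\langle0|_k\otimes\rho$. It satisfies (b) and (c), and it satisfies (a) for the old arcs. These conditions persist for small $q>0$.

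For such $q$, the vectors $\phi_0$ and $\phi_1$ are linearly independent. The filter $\phi_b\mapsto|b\rangle/\sqrt{\langle b|\rho_j|b\rangle}$ on qubit $k$ turns the new marginal on $kj$ into a multiple of $\Delta_c$ with $c\ne0$. So (a) holds for the new arc as well.

For the final state, (a) gives $G\subseteq G_E\subseteq G_K\subseteq G_u$. A vertex that is not a sink has no further outgoing arc in $G_u$, by Corollary 2. A sink has none, by (b) and criterion (1). All four graphs therefore coincide. ∎

## Appendix D: Proof of Proposition 10

Let $\nu=|1\rangle\langle1|$, $J=|01\rangle\langle10|+|10\rangle\langle01|$, and $N=\nu_A+\sum_i\nu_{B_i}$. The operator $\sum_{i=1}^3J_{AB_i}$ commutes with $N$. By the matrix elements of the collective spin operators of $B_1B_2B_3$, its largest eigenvalues in the sectors $N=0,\dots,4$ are $0,\sqrt3,2,\sqrt3,0$. Thus

$$
\sum_iJ_{AB_i}+(2-\sqrt3)\,|N-2|\le2\cdot\mathbb 1,
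$$

and every three-extendible two-qubit state satisfies

$$
3\langle J\rangle+(2-\sqrt3)\,\big|\langle\nu_A+3\nu_B\rangle-2\big|\le2. \tag{D1}
$$

Let $|\chi\rangle$ be the uniform superposition of the six four-bit strings of weight two. Let $O=\sum_ic_i\nu_{B_i}$ with $c=(1,1,-2)$, and consider the normalization of $(\mathbb 1+tO)|\chi\rangle$ for small real $t$.

Flipping all four bits fixes $|\chi\rangle$ and each $J_{AB_i}$, and it sends $O$ to $-O$. So $\langle J_{AB_i}\rangle$ is even in $t$ and equals $\frac23+O(t^2)$. In the state $|\chi\rangle$, each $\nu$ has mean $\frac12$, and each product of two distinct $\nu$ has mean $\frac16$. It follows that

$$
\langle\nu_A+3\nu_{B_i}\rangle-2=2c_it+O(t^2).
$$

Every $c_i$ is nonzero, so for small $t\neq0$ all three marginals violate (D1). ∎
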